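\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Lo}{\mathcal L}
\newcommand{\bS}{\mathbf S}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf Can a divergent neural tangent kernel make PINNs converge\\[2pt] exponentially for nonlinear partial differential equations?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We study physics-informed neural networks (PINNs) with $L\ge2$ hidden tanh layers of width $N$, in which the coefficient $N^{-s}$ multiplies the hidden layers as well as the output. For $s$ in an explicit interval below $1/2$, the normalized neural tangent kernel (NTK) diverges on the diagonal. We prove that it still converges as an operator. The limit is elliptic of order $-2\gamma$, where $\gamma=d/2-1+2^{1-L}$ and $d$ is the number of variables. This gives a dichotomy for well-posed semilinear problems. If the solution space lies in $H^\gamma$, then as $N\to\infty$ the gradient flow of the continuous loss converges to the solution globally and exponentially, at a rate that depends on the data only through their norm. Otherwise, and always for the standard choice $s=1/2$, training can be arbitrarily slow. Exponential convergence holds for the sine-Gordon and KdV equations with data of any size. When the solution space equals $H^\gamma$, as for three-dimensional semilinear Poisson problems in first-order form, plain gradient descent reaches loss $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

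\smallskip\noindent{\it Keywords:} physics-informed neural networks; neural tangent kernel; nonlinear partial differential equations; spectral gap; global convergence

\section{Introduction}

Neural networks have become a common tool for solving partial differential equations (PDEs). In PINNs \cite{RPK} and the deep Galerkin method \cite{DGM}, a network is trained on the squared residuals of the equation and of its side conditions. The main tool for analyzing this training is the NTK \cite{JGH}, which was brought to PINNs for linear equations in \cite{WYP}. For nonlinear equations the kernel of the residuals is random and changes during training \cite{BBC}.

Zhou and Yan \cite{ZY} replaced the usual coefficient $N^{-1/2}$ by $N^{-s}$ and asked for which $s$ the NTK of a general PDE converges. Their test cases were the sine-Gordon and KdV equations. They scaled only the output layer. Their Remark 2 points to the hidden layers as the difficult case, because the activation is not homogeneous.

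One wants a convergent NTK in order to prove that training finds the solution, and to know how fast. For a fixed finite set of collocation points the loss of a linear problem decays exponentially (see \cite{Lyu} and its references), but the rate is the least eigenvalue of a Gram matrix, which degenerates as points are added. For the continuous loss, convergence to the solution is known for linear elliptic equations \cite{JSC} and for semilinear elliptic equations with bounded nonlinearity \cite{SSC}. Neither result has a rate, since the limiting kernel has no spectral gap. Even for regularized Newton methods and linear equations, the known geometric rates cover only finitely many modes \cite{RSS}.

A formal example shows that convergence of the NTK is itself the obstruction. Suppose that the NTK acts as a Fourier multiplier $m(\zeta)$. For the Poisson equation, the residual at frequency $\zeta$ then decays at rate $|\zeta|^4m(\zeta)$. If the kernel of the residuals is finite on the diagonal, then $\int|\zeta|^4m(\zeta)\,d\zeta<\infty$, so these rates are not bounded below. They would be bounded below at high frequencies for the Coulomb kernel $|x-y|^{-1}$ in $\R^3$.

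We show that placing $N^{-s}$, $s<1/2$, in the hidden layers produces kernels of exactly this kind (Theorem 2.2). We then characterize the semilinear problems for which training has a spectral gap (Theorem 2.3), and identify cases in which the network is an optimal preconditioner (Theorem 2.4). To our knowledge, these are the first global exponential rates, independent of the width and of the frequency content of the data, for plain gradient training of a continuous PINN loss.

The closest work on the kernel is by Eilers, Memmesheimer and Goedeke \cite{EMG}. For erf networks they let the width and then the steepness tend to infinity, and obtain a kernel that is finite off the diagonal and infinite on it. On a fixed data set they interpret this as a degeneracy of gradient descent. Part (i) of Theorem 2.2 is the tanh analogue of their computation. The joint limit, the operator theory and the results on training are new. That the diagonal singularity of an NTK governs its spectrum is used in \cite{VY}. The view of the NTK as a preconditioner is taken from \cite{DR}. For other ways of rebalancing frequencies see \cite{WWP,HLZZ}.

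Section 2 states the results, Section 3 applies them to three equations, and Section 4 discusses their limits. The general proofs are in the appendices.

\section{The neural tangent kernel with hidden-layer scaling}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Physical time counts as a coordinate, and training time is denoted by $\tau$. Let $\sigma=\tanh$ and $L\ge2$, and let $k\ge1$ bound the number of derivatives in the loss. The network is
\begin{equation}\label{net}
z^1=W^0x+b^0,\qquad z^{\ell+1}=N^{-s}W^\ell\sigma(z^\ell)+b^\ell\quad(1\le\ell\le L),\qquad
q(x,\theta)=z^{L+1}(x,\theta)-z^{L+1}(x,\theta_0),
\end{equation}
where $z^1,\dots,z^L\in\R^N$ and $z^{L+1}\in\R$. All weights and biases $\theta$ are trained. Their initial values $\theta_0$ are independent $\mathcal N(0,1)$ variables. We subtract the initial output, as in \cite{COB}. For a system we use one independent network per unknown, and everything below applies componentwise. Put
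\[
A=N^{1/2-s},\qquad s_0=\frac12-\frac1{2(L-1)(kL+4)},\qquad \beta=2-2^{2-L},\qquad \gamma=\frac{d-\beta}2=\frac d2-1+2^{1-L}.
\]
The normalized NTK is $K_N^{\theta,\theta'}(x,y)=A^{-2}\nabla_\theta q(x,\theta)\cdot\nabla_\theta q(y,\theta')$.

We compare it with a deterministic kernel. For a kernel $S$, let $\bS$ be its $2\times2$ Gram matrix at $x,y$. Put $S_0=x\cdot y+1$, $A_1=1$, and $A_\ell=A$ for $\ell\ge2$. With $(U,V)\sim\mathcal N(0,\bS_{\ell-1})$, define
\begin{equation}\label{rec}
S_\ell=\E[\sigma(A_\ell U)\sigma(A_\ell V)]+A^{-2},\quad
D_\ell=A_\ell^2\,\E[\sigma'(A_\ell U)\sigma'(A_\ell V)],\quad
\Theta_A=\sum_{\ell=0}^LS_\ell\prod_{j=\ell+1}^LD_j .
\end{equation}
These kernels are smooth and positive semidefinite.

\head{Lemma 2.1.} {\it Let $s_0<s\le1/2$ and $\rho>0$. There is $\delta>0$ such that, with probability tending to one as $N\to\infty$,
\[
\|K_N^{\theta,\theta'}-\Theta_A\|_{C^{2k}(\Ob\times\Ob)}\le N^{-\delta}\qquad\text{whenever }|\theta-\theta_0|\le\rho,\ |\theta'-\theta_0|\le\rho .
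\]}
\noindent{\it Proof.} See Appendix A. \qed

\medskip
For $s<1/2$ the gain $A$ tends to infinity, so we need the limit of $\Theta_A$. Fix an open ball $B_0\supset\Ob$ and $\chi\in C_c^\infty(\R^d)$ equal to one near $\overline B_0$. We also write $\Theta_A$ for the integral operator with kernel $\chi(x)\Theta_A(x,y)\chi(y)$. Let $H^{-\gamma}_{\Ob}$ consist of the elements of $H^{-\gamma}(\R^d)$ supported in $\Ob$. It is the dual of $H^\gamma(\Omega)$ \cite[Ch.~3]{McL}.

\head{Theorem 2.2.} {\it
(i) We have $\Theta_A(x,x)\asymp A^{L-1}$. For $x\ne y$ the limit $\Theta(x,y)=\lim_{A\to\infty}\Theta_A(x,y)$ exists, and locally uniformly in $x$,
\begin{equation}\label{sing}
\Theta(x,x-h)=c(x)\,\big(h^TH(x)h\big)^{-\beta/2}(1+o(1))\qquad(h\to0).
\end{equation}
Here $c>0$ and the positive definite matrix $H$ are continuous in $x$.

(ii) For every real $p$, the operators $\Theta_A:H^p(\R^d)\to H^{p+2\gamma}(\R^d)$, $A\ge1$, are uniformly bounded and converge strongly to $\Theta$. The limit is a pseudodifferential operator of order $-2\gamma$, elliptic on $B_0$.

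(iii) For $\mu\in H^{-\gamma}_{\Ob}$ we have $\ip\mu{\Theta\mu}\asymp\|\mu\|_{H^{-\gamma}}^2$.}

\smallskip\noindent{\it Proof.} See Appendix B, where $\Theta$ is given explicitly. \qed

\head{Remark 1.} By (iii), the native space of the limit is $H^\gamma(\Omega)$, although every finite network is analytic. For $L=2$ and $d=3$ the singularity is that of the Coulomb kernel.

\medskip
We write a PDE together with its initial and boundary conditions as
\[
\F[q]:=Pq+G(q)=f,\qquad G(0)=0 .
\]
Residuals are measured in a space $Y$, and solutions lie in a space $X$. We assume that the problem is semilinear and well posed in the following sense.
\begin{itemize}
\item[(H1)] $X$ and $Y$ are separable Hilbert spaces, and $P:X\to Y$ is a linear isomorphism. The inclusions $C^k(\Ob)\subset X\subset L^2(\Omega)$ are continuous, and $C^\infty(\Ob)$ is dense in $X$.
\item[(H2)] $G\in C^1(X,Y)$. If $u_n\rightharpoonup u$ and $v_n\rightharpoonup v$ in $X$, then $G(u_n)\to G(u)$ and $G'(u_n)v_n\to G'(u)v$ in $Y$.
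\item[(H3)] Each linearization $\F'[u]$ is injective, and preimages under $\F$ of bounded sets are bounded.
\end{itemize}
Then every $f\in Y$ has a unique solution $q_f\in X$ (Appendix C). We train by
\begin{equation}\label{flow}
\Lo(\theta)=\tfrac12\|\F[q(\cdot,\theta)]-f\|_Y^2,\qquad \frac{d\theta}{d\tau}=-A^{-2}\nabla\Lo(\theta).
\end{equation}
We write $\Lo(\tau)$ and $q(\tau)$ for the loss and the network along any solution of (\ref{flow}).

\head{Theorem 2.3.} {\it Assume (H1)--(H3) and $s_0<s\le1/2$, and let $R>0$.

(a) Suppose that $s<1/2$ and $X\subset H^\gamma(\Omega)$. There are $\lambda,C>0$ such that for every $f$ with $\|f\|_Y\le R$ and every $\varepsilon>0$, with probability tending to one as $N\to\infty$,
\[
C^{-1}\|q(\tau)-q_f\|_X^2\le\Lo(\tau)\le e^{-\lambda\tau}\Lo(0)+\varepsilon\qquad\text{for all }\tau\ge0 .
\]

(b) Suppose that $s=1/2$ or $X\not\subset H^\gamma(\Omega)$. For every $T>0$ and $\kappa<1$ there is $f$ with $0<\|f\|_Y\le R$ and $q_f\in C^\infty(\Ob)$ such that $\Lo(T)\ge\kappa\Lo(0)$ with probability tending to one.}

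\smallskip\noindent{\it Proof.} See Appendix C. \qed

\head{Remark 2.} The rate in (a) does not come from speeding up the clock. By (\ref{speed}) below, every nonzero solution takes a time bounded away from zero to be learned. Thus (a) says that all data in a ball are learned on the time scale of the easiest ones. By (b), no choice of learning rate achieves this at $s=1/2$.

\head{Remark 3.} On bounded time intervals, (a) also holds after discretization. Add to the right side of the flow an error $e$ with $|e|\le1/N$ while $|\theta-\theta_0|\le1$. Then $\dot\Lo\le\frac12A^2(|e|^2-|\dot\theta|^2)$, so the path stays in this ball and the loss is monotone up to $o(1)$. By (\ref{jac}), $e$ changes $\dot q$ by at most $N^{-1/2}$ in $C^k$. Hence (\ref{red}) holds, and the rest of the proof is unchanged. In Sections 3.1 and 3.2 with smooth data, the integrands of the loss have derivatives bounded by powers of $N$ on the ball. So this covers gradient descent with step $N^{-C}$ on a grid of $N^C$ collocation points, for $C$ large.

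\medskip
If the order of the kernel matches the equation, the step need not be small.

\head{Theorem 2.4.} {\it Assume (H1)--(H3), $s_0<s<1/2$ and $X=H^\gamma(\Omega)$. Let $G'$ be Lipschitz on bounded sets. For each $R>0$ there are $\eta>0$ and $\kappa\in(0,1)$ with the following property. For $\|f\|_Y\le R$, $n\in\mathbb N$ and $\varepsilon>0$, the iteration $\theta_{j+1}=\theta_j-\eta A^{-2}\nabla\Lo(\theta_j)$ satisfies
\[
\Lo(\theta_n)\le\kappa^n\Lo(\theta_0)+\varepsilon
\]
with probability tending to one as $N\to\infty$.}

\smallskip\noindent{\it Proof.} See Appendix D. \qed

\section{Some examples}

In each example $X$ is the space of solutions of the linear problem with data in $Y$, normed by $\|Pq\|_Y$. The first two are the equations of \cite{ZY}, with side conditions that make them well posed. For these, $\Omega=I\times(0,t_*)$ with $I=(0,1)$ and any $t_*>0$, so $\gamma=2^{1-L}\le1/2$. We abbreviate $L^p(0,t_*;H^j(I))$ by $L^pH^j$.

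\subsection{The sine-Gordon equation}

Take $k=2$, $Y=L^2(\Omega)\times H^1(I)\times L^2(I)\times L^2(0,t_*)^2$, and
\[
Pq=\big(q_{tt}-q_{xx},\ q|_{t=0},\ q_t|_{t=0},\ q_x|_{x=0},\ q_x|_{x=1}\big),\qquad G(q)=(-\sin q,0,0,0,0).
\]

\head{Corollary 3.1.} {\it Theorem 2.3(a) holds for this problem for every $L\ge2$ and $s_0<s<1/2$. For $L=2$ the range is $7/16<s<1/2$.}

\smallskip\noindent{\it Proof.} Integrating $q_t\pm q_x$ along characteristics solves the linear problem uniquely and gives $X\subset C([0,t_*];H^1)\cap C^1([0,t_*];L^2)$. Consider smooth data in which $q|_{t=0}$ is constant near the endpoints and the other components have compact support. They are dense in $Y$ and have smooth solutions. This proves (H1) and $X\subset H^1(\Omega)$. The embedding $X\subset C(\Ob)$ is compact, which gives (H2). The bound in (H3) follows from $|\sin q|\le1$. Injectivity follows from the energy estimate for $v_{tt}-v_{xx}=v\cos q$. \qed

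\subsection{The KdV equation}

Take $k=3$ and
\[
Pq=\big(q_t+q_{xxx},\ q|_{t=0},\ q|_{x=0},\ q|_{x=1},\ q_x|_{x=1}\big),\qquad G(q)=(6qq_x,0,0,0,0).
\]
Let $Y$ be the closed subspace of $L^2(\Omega)\times H^1(I)\times H^1(0,t_*)^3$ in which the initial and Dirichlet values agree at the two corners.

\head{Corollary 3.2.} {\it Theorem 2.3(a) holds for this problem for every $L\ge2$ and $s_0<s<1/2$. For $L=2$ the range is $9/20<s<1/2$.}

\smallskip\noindent{\it Proof.} Write $q=w+v$, where $w$ is the quadratic polynomial in $x$ that carries the three boundary values. The linear problem becomes
\[
v_t+v_{xxx}=F\in L^2(\Omega),\qquad v|_{t=0}=v_0\in H^1_0(I),\qquad v|_{x=0}=v|_{x=1}=v_x|_{x=1}=0 .
\]
We recall its theory, following \cite{Ros,GG}. With these boundary conditions, $-\partial_x^3$ generates a contraction semigroup on $L^2(I)$. So $v$ is smooth if $v_0$ and $F$ are smooth with compact support. Multiplying by $(1+x)v$, and applying the same estimate to $v_{xxx}$, gives for $j=0$ and $j=3$
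\[
\|v\|_{L^\infty H^j}+\|v\|_{L^2H^{j+1}}\le C\big(\|v_0\|_{H^j}+\|F\|_{L^2H^{j-1}}\big).
\]
Since $[L^2,H^3_0]_{1/3}=H^1_0$ and $[H^{-1},H^2_0]_{1/3}=L^2$ \cite{LM}, this also holds for $j=1$. Hence (H1) holds and $X\subset L^\infty H^1\cap L^2H^2\cap H^1H^{-1}$. Since $L^2H^1_0\cap H^1H^{-1}\subset H^{1/2}(\Omega)$ and $w\in H^1(\Omega)$, we have $X\subset H^\gamma(\Omega)$. By the Aubin--Lions lemma, $X$ embeds compactly in $C(\Ob)\cap L^2H^1$. This gives (H2).

For (H3), suppose that $\F[q]$ is bounded in $Y$. Then $w$ and $w_x$ are bounded, and $v_t+v_{xxx}+6vv_x+6(wv)_x$ is bounded in $L^2(\Omega)$. Multiplying by $v$ bounds $v$ in $L^\infty L^2$. Multiplying by $(1+x)v$ and using $\int|v|^3\le\|v_x\|_2\|v\|_2^2$ then bounds $v$ in $L^2H^1$. These energy inequalities hold in $X$ by density. Therefore
\[
\|q\|_X\le C+6\|q\|_{L^\infty(\Omega)}\|q_x\|_{L^2(\Omega)}\le C+C\|q\|_{L^\infty H^1}^{1/2}\le C+C\|q\|_X^{1/2},
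\]
and $\|q\|_X$ is bounded. Finally, if $\F'[q]v=0$ then $\frac d{dt}\|v\|_2^2\le6\|q_x\|_\infty\|v\|_2^2$. Since $q\in L^2H^2$, Gronwall's inequality gives $v=0$. \qed

\subsection{The semilinear Poisson equation}

Let $\Omega$ be smooth, and consider the Dirichlet problem for $-\Delta q+g(q)$. Assume that $g\in C^2$, that $g,g',g''$ are bounded, and that $g'\ge0$ and $g(0)=0$.

\head{Corollary 3.3.} {\it Let $s_0<s<1/2$.

(i) Take $k=2$ and $Y=L^2(\Omega)\times H^b(\partial\Omega)$ with $0\le b\le3/2$. Case (a) of Theorem 2.3 holds if $d\le2b+3-2^{2-L}$, and case (b) holds otherwise. In particular, (a) holds exactly for $d=2$ when $b=0$, and exactly for $d\le5$ when $b=3/2$.

(ii) Take $d=3$, $L=2$, $k=1$ and unknowns $(q,\mathbf p)\in\R\times\R^3$. Measure $\mathbf p-\nabla q$, $-\operatorname{div}\mathbf p+g(q)$ and $\operatorname{curl}\mathbf p$ in $L^2(\Omega)$, and measure $q$ and $\mathbf n\times\mathbf p$ in $H^{1/2}(\partial\Omega)$. Let $Y$ be the range of $P$. Then Theorem 2.4 applies.}

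\smallskip\noindent{\it Proof.} (i) By elliptic theory \cite{LM}, (H1) holds and $X\subset H^{b+1/2}(\Omega)$. By the trace theorem, $X$ lies in no smaller space of the scale $H^p(\Omega)$. The compact embedding of $X$ in some $L^p$ with $p>2$ gives (H2). Boundedness and monotonicity of $g$ give (H3). The stated inequality is $\gamma\le b+1/2$.

(ii) This is the first-order formulation of \cite{CMM}. Since $\Delta q=\operatorname{div}\mathbf p-\operatorname{div}(\mathbf p-\nabla q)$, the linear residuals control $\|q\|_{H^1}$, and hence $\|\mathbf p\|_{L^2}$. The div--curl inequality \cite{ABDG} then controls $\|\mathbf p\|_{H^1}$. So $Y$ is closed and $X=H^1(\Omega)^4$, while $\gamma=1$. The map $G$ takes values in $Y$, because $G(q,\mathbf p)=P(w,\nabla w)$ for the solution $w\in H^2\cap H^1_0$ of $-\Delta w=g(q)$. Conditions (H2) and (H3) follow as in (i), and $G'$ is Lipschitz because $H^1\subset L^4$. \qed

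\section{Conclusions and discussions}

The hidden-layer scaling left open in \cite{ZY} makes the NTK diverge pointwise and converge as an elliptic operator. Whether training then has a spectral gap is decided by one inclusion, $X\subset H^\gamma(\Omega)$, which compares the smoothing of the PDE with that of the kernel.

We do not claim that $s_0$ is optimal, and we do not treat $s\le s_0$ or $s>1/2$. The proofs use the subtraction of the initial output. They do not quantify the width needed for a given $\varepsilon$. Outside Theorem 2.4 the discrete step shrinks with $N$, so the width-independent rate refers to training time and not to the number of iterations. Quasilinear equations, for which (H2) fails, remain open.

\section*{Appendix A. Proof of Lemma 2.1}

We adapt the arguments of \cite{Aro,LZB} and keep track of $A$. Write $\xi\prec\zeta$ if, for all $\epsilon,p>0$, we have $\mathbb P(|\xi|>N^\epsilon\zeta)\le N^{-p}$ for large $N$. Thus $\|W^\ell\|_{\rm op}\prec\sqrt N$. Quantities without an argument are taken at $\theta_0$. In this appendix $\Delta$ denotes the increment from $\theta_0$ to $\theta$, and bounds are uniform in $|\theta-\theta_0|\le\rho$.

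Fix $m\ge2k$. For $p\in\{2,\infty\}$ and $\Lambda\ge1$ put
\[
\|v\|_{p,\Lambda}=\max_{|\alpha|\le m}\ \sup_{x\in B_0}\Lambda^{-|\alpha|}|\partial^\alpha v(x)|_p .
\]
These norms decrease in $\Lambda$ and obey Leibniz's rule with constants independent of $\Lambda$. By the chain rule, if $\|z\|_{\infty,\Lambda}\prec M$ with $M\ge1$, then $\|\sigma^{(j)}(z)\|_{\infty,M\Lambda}\prec1$. Pointwise bounds at $\theta_0$ extend to suprema by a union bound over a polynomially fine net, since every derivative of fixed order is $\prec N^C$.

\head{(1) Forward pass.} Put $\Lambda_\ell=A^{\ell(\ell-1)/2}$. We claim that $\|z^\ell\|_{\infty,\Lambda_{\ell-1}}+\|\Delta z^\ell\|_{2,\Lambda_{\ell-1}}\prec A^{\ell-1}$. This is clear for $\ell=1$. The claim for $\ell$ and the mean value formula give
\begin{equation}\label{fw}
\sup_{0\le u\le1}\|\sigma^{(j)}(z^\ell+u\Delta z^\ell)\|_{\infty,\Lambda_\ell}\prec1,\qquad
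\|\Delta\sigma^{(j)}(z^\ell)\|_{2,\Lambda_\ell}\prec A^{\ell-1}.
\end{equation}
Given the earlier layers, $\partial^\alpha z_i^{\ell+1}(x)$ is centered Gaussian with standard deviation $\prec A\Lambda_\ell^{|\alpha|}$. Also
\[
\Delta z^{\ell+1}=AN^{-1/2}\big(W^\ell\Delta\sigma(z^\ell)+\Delta W^\ell\,\sigma(z^\ell+\Delta z^\ell)\big)+\Delta b^\ell .
\]
This proves the claim for $\ell+1$. From now on we take $\Lambda=\Lambda_L$ and omit it from the norms.

\head{(2) Backward pass.} Put $u^L=a:=(W^L)^T$, $g^\ell=\sigma'(z^\ell)\odot u^\ell$, and $u^\ell=AN^{-1/2}(W^\ell)^Tg^{\ell+1}$ for $\ell<L$. Then $u^\ell=M^\ell(x)a$, where $M^\ell$ is independent of $a$ and $\|\partial^\alpha M^\ell\|_{\rm op}\prec A^{L-\ell}\Lambda^{|\alpha|}$. Since $a$ is Gaussian, $\|u^\ell\|_\infty+\|g^\ell\|_\infty\prec A^{L-\ell}$. By (\ref{fw}),
\[
\|\Delta g^\ell\|_2\prec\|\Delta u^\ell\|_2+A^{L-1},\qquad \|\Delta u^\ell\|_2\prec A\|\Delta g^{\ell+1}\|_2+A^{L-\ell},\qquad |\Delta u^L|\le\rho .
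\]
Hence $\|\Delta g^\ell\|_2\prec A^{2L-1-\ell}$. The blocks of $J=A^{-1}\nabla_\theta q$ are
\[
N^{-1/2}g^1x^T,\qquad N^{-1/2}g^\ell,\qquad AN^{-1}g^\ell\sigma(z^{\ell-1})^T\ \ (\ell\ge2),\qquad N^{-1/2}\sigma(z^L),\qquad A^{-1}.
\]
Therefore
\begin{equation}\label{jac}
\|J\|_2\prec A^{L-1},\qquad \|\Delta J\|_2\prec A^{2L-2}N^{-1/2}.
\end{equation}

\head{(3) Concentration at $\theta_0$.} Fix $x,y$. Let $\hat S_0=S_0$ and
\[
\hat S_\ell=\tfrac1N\sigma(z^\ell(x))\cdot\sigma(z^\ell(y))+A^{-2},\quad
\hat E_\ell=\tfrac1N\sigma'(z^\ell(x))\cdot\sigma'(z^\ell(y)),\quad
\Gamma_\ell=\tfrac1Ng^\ell(x)\cdot g^\ell(y).
\]
Given the earlier layers, the pairs $(z_i^\ell(x),z_i^\ell(y))$ are independent with law $\mathcal N(0,A_\ell^2\hat\bS_{\ell-1})$. The Gaussian mean of a function with bounded second derivatives is Lipschitz in the covariance. So Hoeffding's inequality and induction give
\[
|\hat S_\ell-S_\ell|+|\hat E_\ell-A_\ell^{-2}D_\ell|\prec A^{2\ell-2}N^{-1/2}.
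\]
Conditioning on everything except $a$ gives $\Gamma_L-\hat E_L\prec N^{-1/2}$.

For $\ell<L$, let $\Pi$ be the orthogonal projection onto the span of $\sigma(z^\ell(x))$ and $\sigma(z^\ell(y))$. Let $W'$ be an independent copy of $W^\ell$. Then $\tilde W=W^\ell(I-\Pi)+W'\Pi$ is standard Gaussian and independent of $W^\ell\Pi$ and all other parameters. The latter determine $z^\ell$ and $g^{\ell+1}$ at $x$ and $y$. At these two points,
\[
u^\ell=AN^{-1/2}\tilde W^Tg^{\ell+1}+AN^{-1/2}\Pi(W^\ell-W')^Tg^{\ell+1}.
\]
The last term is the image of $a$ under an independent matrix of rank at most two and norm $\prec A^{L-\ell}$. So its Euclidean norm is $\prec A^{L-\ell}$. The coordinates of the first term form conditionally independent Gaussian pairs with cross-covariance $A^2\Gamma_{\ell+1}$. Bernstein's inequality gives
\[
\Gamma_\ell-A^2\Gamma_{\ell+1}\hat E_\ell\prec A^{2(L-\ell)}N^{-1/2}.
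\]
Since $K_N^{\theta_0,\theta_0}=\hat S_L+\sum_{\ell=2}^LA^2\Gamma_\ell\hat S_{\ell-1}+\Gamma_1S_0$, we obtain $\sup_{x,y}|K_N^{\theta_0,\theta_0}-\Theta_A|\prec A^{4L-4}N^{-1/2}$.

\head{(4) Derivatives.} By (\ref{jac}), the derivatives of $K_N^{\theta_0,\theta_0}$ of order $j\le m$ are $\prec A^{2L-2}\Lambda^j$. The same bound holds for $\Theta_A$. Indeed, let $Z^\ell$ be the centered Gaussian field with covariance $A_\ell^2S_{\ell-1}$. Induction and the chain rule bound every moment norm of $\partial^\alpha\sigma^{(i)}(Z^\ell(x))$ by $C\Lambda_\ell^{|\alpha|}$, and we differentiate (\ref{rec}) under the expectation.

Now apply $\|F\|_{C^{2k}}\le C\|F\|_{C^0}^{1-2k/m}\|F\|_{C^m}^{2k/m}$ in the variables $(\Lambda x,\Lambda y)$. The constant does not depend on $\Lambda\ge1$, and $m$ is arbitrary. Adding the increment from (\ref{jac}) gives
\[
\|K_N^{\theta,\theta'}-\Theta_A\|_{C^{2k}}\prec\Lambda^{2k}A^{4L-4}N^{-1/2}=A^{(L-1)(kL+4)}N^{-1/2}.
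\]
This is a negative power of $N$ when $s>s_0$. \qed

\section*{Appendix B. Proof of Theorem 2.2}

Let $x\ne y$ lie in a closed ball containing the support of $\chi$. We use the coordinates $x$ and $h=x-y$. Write $F=O^*(\omega)$ if $|\partial_x^\alpha\partial_h^{\alpha'}F|\le C_{\alpha\alpha'}\,\omega\,|h|^{-|\alpha'|}$ for all $\alpha,\alpha'$, uniformly in $A\ge1$. For $\xi\in\R^2$ put
\[
\epsilon_1=|h|,\qquad \epsilon_{\ell+1}^2=\min(\epsilon_\ell,A\epsilon_\ell^2),\qquad n_\ell(\xi)^2=(\xi_1+\xi_2)^2+\epsilon_\ell^2\xi_2^2 .
\]

\head{Lemma B.1.} {\it For $\ell\ge1$, uniformly in $\xi$ and $A\ge1$,
\[
\xi^T\bS_\ell\xi\asymp n_\ell(\xi)^2,\qquad \xi^T\bS_\ell\xi=O^*(n_\ell(\xi)^2),\qquad D_{\ell+1}=O^*(\epsilon_{\ell+1}^2/\epsilon_\ell^2).
\]}
\noindent{\it Proof.} The constant $A^{-2}$ in $S_\ell$ contributes $A^{-2}(\xi_1+\xi_2)^2$, which affects none of these bounds.

Let $\varphi_x=\sigma(w\cdot x+b)$, regarded as an element of $L^2$ of the Gaussian pair $(w,b)$. For a compactly supported distribution $\nu$ in $x$,
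\begin{equation}\label{inj}
\ip\nu{\varphi}=0\ \Longrightarrow\ \nu=0 .
\end{equation}
Indeed, differentiating at $w=0$ gives $\sigma^{(|\alpha|)}(b)\ip\nu{x^\alpha}=0$ for all $b$ and $\alpha$, so all moments of $\nu$ vanish. Now
\[
\xi_1\varphi_x+\xi_2\varphi_y=(\xi_1+\xi_2)\varphi_x+\xi_2(\varphi_{x-h}-\varphi_x)
\]
is $O^*(n_1(\xi))$ in $L^2$. Its norm is at least $cn_1(\xi)$ by (\ref{inj}) and compactness, because $\delta_x$ is linearly independent of $(\delta_y-\delta_x)/|h|$ and of the limits of this quotient as $h\to0$. This proves the first two claims for $\ell=1$.

Assume them for $\ell$. Fix a point $(x,h)$ and freeze $\epsilon=\epsilon_\ell$ at its value there. Let $p(u,v)$ be the density of $(U,(V-U)/\epsilon)$ for $(U,V)\sim\mathcal N(0,\bS_\ell)$. Taking $\xi=(a_1-a_2/\epsilon,\,a_2/\epsilon)$ gives $n_\ell(\xi)^2=a_1^2+a_2^2$. So at the fixed point this vector has covariance between $cI$ and $CI$, with derivatives $O(|h|^{-|\alpha'|})$. Hence
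\begin{equation}\label{dens}
p\ge ce^{-C(u^2+v^2)},\qquad |\partial_x^\alpha\partial_h^{\alpha'}p|\le C|h|^{-|\alpha'|}e^{-c(u^2+v^2)} .
\end{equation}

We must integrate $\Phi=(\xi_1\sigma(Au)+\xi_2\sigma(Au+A\epsilon v))^2$ against $p$. The function $|\sigma(Au+At)-\sigma(Au)|$ has integral $2|t|$ in $u$ and is at most $\min(2,A|t|)$. So its square has integral at most $4\min(|t|,At^2)$. With (\ref{dens}) this gives $\iint\Phi p=O^*(n_{\ell+1}(\xi)^2)$.

For the lower bound, let $|u|\le\max(\epsilon,1/A)$ and $2\le v\le3$. Treating $A\epsilon\le1$ and $A\epsilon\ge1$ separately gives
\[
\sigma(Au+A\epsilon v)-\sigma(Au-A\epsilon v)\ge c\min(1,A\epsilon).
\]
Thus $\Phi(u,v)+\Phi(u,-v)\ge c\,\xi_2^2\min(1,A\epsilon)^2$ there, and $\iint\Phi p\ge c\,\xi_2^2\epsilon_{\ell+1}^2$. Since $\E\sigma(AU)^2\ge c$, the triangle inequality and the upper bound give
\[
(\xi_1+\xi_2)^2\le C\iint\Phi p+C\xi_2^2\epsilon_{\ell+1}^2\le C'\iint\Phi p .
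\]
This proves the first two claims for $\ell+1$. The third follows from (\ref{dens}) and
\[
\iint A\sigma'(Au)\,A\sigma'(Au+A\epsilon v)\,e^{-cv^2}\,dv\,du\le C\min(A,1/\epsilon)=C\epsilon_{\ell+1}^2/\epsilon_\ell^2 .\qquad\qed
\]

\medskip
The bounds on the $D_j$ telescope in (\ref{rec}). Moreover $S_\ell$ and $D_1$ are $O^*(1)$, $\epsilon_\ell\ge c|h|$, and $\epsilon_L^2\le|h|^{2^{2-L}}$. We obtain the key estimate
\begin{equation}\label{cz}
\Theta_A=O^*(|h|^{-\beta}).
\end{equation}

\head{Proof of (i).} On the diagonal, $S_\ell\asymp1$, $D_1\asymp1$, and $D_j\asymp A$ for $j\ge2$. This gives the first claim.

Off the diagonal, the matrices $\bS_\ell$, $\ell\ge1$, stay nondegenerate as $A\to\infty$. Meanwhile $\sigma(A\cdot)\to\operatorname{sign}$ and $A\sigma'(A\cdot)\to2\delta_0$. So $\Theta$ is the sum in (\ref{rec}), with $S_0$ and $D_1$ unchanged and
\[
S_1=\E[\varphi_x\varphi_y],\qquad S_{\ell+1}=\frac2\pi\arcsin\rho_\ell,\qquad D_{\ell+1}=\frac2{\pi\sqrt{\det\bS_\ell}}\qquad(\ell\ge1).
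\]
Here $\rho_\ell$ is the correlation coefficient of $\bS_\ell$. By the Arzel\`a--Ascoli theorem, (\ref{cz}) also holds for $\Theta$.

Taylor expansion gives $\det\bS_1=h^TH(x)h+O(|h|^3)$, and $H>0$ by Lemma B.1. As $h\to0$ we have $\rho_\ell\to1$ and $1-\rho_{\ell+1}^2\sim\frac4\pi(1-\rho_\ell^2)^{1/2}$. Hence $D_{\ell+1}\sim c_\ell(x)(h^THh)^{-2^{-\ell}}$ with $c_\ell>0$. The dominant part of $\Theta$ is $(S_0D_1+S_1)D_2\cdots D_L$, which gives (\ref{sing}).

\head{Proof of (ii).} The symbol of $\Theta_A$ is
\[
a_A(x,\zeta)=\int\chi(x)\Theta_A(x,x-h)\chi(x-h)e^{-ih\cdot\zeta}\,dh .
\]
For $|\zeta|\ge1$, split the integral by a smooth dyadic partition into shells $|h|\asymp2^j/|\zeta|$, $j\in\mathbb Z$. By (\ref{cz}) and integration by parts, shell $j$ contributes $O(|\zeta|^{-2\gamma}2^{2\gamma j}(1+2^j)^{-m})$ for every $m$. This is summable because $\gamma>0$. An $x$-derivative leaves the bound unchanged, and a $\zeta$-derivative inserts a factor $h$. So the symbols of $\Theta_A$ and $\Theta$ are bounded in $S^{-2\gamma}_{1,0}$, which gives the uniform operator bounds \cite[Ch.~II]{Tay}.

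For $\phi\in C_c^\infty$, we have $\Theta_A\phi\to\Theta\phi$ pointwise by dominated convergence. These functions have a common compact support and are bounded in every Sobolev space, so they converge in every Sobolev space. Strong convergence follows by density.

The homogeneous kernel in (\ref{sing}) obeys the same shell bounds. For $x\in B_0$ and fixed $j$, its contribution differs from that of $\Theta$ by $o(|\zeta|^{-2\gamma})$. Since $0<\beta<d$, its Fourier transform is $c'(x)(\zeta^TH^{-1}\zeta)^{-\gamma}$ with $c'>0$. By dominated convergence in $j$, the symbol of $\Theta$ equals this up to $o(|\zeta|^{-2\gamma})$, uniformly on $B_0$. So its real part is at least $c|\zeta|^{-2\gamma}$ for large $\zeta$.

\head{Proof of (iii).} The upper bound follows from (ii). On $H^{-\gamma}_{\Ob}$, G\aa rding's inequality \cite[Ch.~II]{Tay} gives
\[
\ip\mu{\Theta\mu}\ge c\|\mu\|_{H^{-\gamma}}^2-C\|\mu\|_{H^{-\gamma-1}}^2 .
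\]
By Rellich's theorem and weak lower semicontinuity, it remains to show that $\ip\mu{\Theta\mu}>0$ for $\mu\ne0$. The kernel $\Theta-S_L$ is positive semidefinite, being a limit of sums of products of such kernels. The Taylor series of $\arcsin$ gives $S_L=\sum_nc_n\rho_1^n$ with $c_n\ge0$ and $c_1>0$. So $\ip\mu{\Theta\mu}\ge c_1\ip\mu{\rho_1\mu}$, first for test functions and then by mollification. The right side is positive by (\ref{inj}), applied to $\nu=\mu/\|\varphi_x\|$. \qed

\section*{Appendix C. Proof of Theorem 2.3}

Write $Q_A(\mu)=\ip\mu{\Theta_A\mu}$ and $Q(\mu)=\ip\mu{\Theta\mu}$. By (H1), $X^*$ embeds in the space of distributions in $H^{-m}(\R^d)$ supported in $\Ob$, for $m>k+d/2$.

\head{Lemma C.1.} {\it The map $\F:X\to Y$ is a diffeomorphism. The operators $\F'[u]$ and $\F'[u]^{-1}$ are uniformly bounded for $u$ in bounded sets, and $\F^{-1}$ is Lipschitz on balls.}

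\smallskip\noindent{\it Proof.} By (H2), $G'(u)$ is compact and is uniformly bounded on bounded sets. So $\F'[u]$ is invertible by the Fredholm alternative. Suppose that $u_n$ is bounded, $\|v_n\|_X=1$ and $\F'[u_n]v_n\to0$. Pass to weak limits $u$ and $v$. By (H2), $Pv_n$ converges strongly, so $\|v\|_X=1$ and $\F'[u]v=0$. This contradicts (H3).

Similarly, if $\F[u_n]$ converges, then $u_n$ is bounded and has a strongly convergent subsequence. A proper local diffeomorphism between Banach spaces is a global one \cite[Ch.~3]{AP}. The Lipschitz bound follows by integrating along segments in $Y$. \qed

\head{Lemma C.2.} {\it Let $A_n\to\infty$ and $\mu_n\rightharpoonup\mu$ in $X^*$. If $\Xi=\liminf Q_{A_n}(\mu_n)$ is finite, then $\mu\in H^{-\gamma}_{\Ob}$ and $Q(\mu)\le\Xi$.}

\smallskip\noindent{\it Proof.} For $\phi\in C_c^\infty(B_0)$, the Cauchy--Schwarz inequality for $Q_{A_n}$ and Theorem 2.2(ii) give
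\[
\ip\mu{\Theta\phi}^2\le\Xi\,Q(\phi)\le C\,\Xi\,\|\phi\|_{H^{-\gamma}}^2 .
\]
So $\Theta\mu\in H^\gamma_{\rm loc}(B_0)$, and elliptic regularity gives $\mu\in H^{-\gamma}$. Now let $\phi\to\mu$ in $H^{-\gamma}$. \qed

\head{Reduction to function space.} Fix $T$. The energy identity gives $|\theta(\tau)-\theta_0|\le A^{-1}\sqrt{\tau\Lo(0)}$. So the flow is global, and Lemma 2.1 applies on $[0,T]$. Put $r=\F[q]-f$ and $\mu=\F'[q]^*r$. Since the loss decreases, $q$, $r$ and $\mu$ are bounded in $X$, $Y$ and $X^*$ by constants that depend only on $R$. On the event of Lemma 2.1, uniformly on $[0,T]$,
\begin{equation}\label{red}
\dot q=-K_N^{\theta,\theta}\mu=-\Theta_A\mu+o(1)\ \text{ in }C^k(\Ob),\qquad \dot\Lo=-Q_A(\mu)+o(1).
\end{equation}
In particular, for $\phi\in C_c^\infty(\Omega)$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{speed}
|\ip\phi{q(\tau)}|\le\sqrt{\tau\,Q_A(\phi)\Lo(0)}+o(1),\qquad Q_A(\phi)\le C\|\phi\|_{H^{-\gamma}}^2 .
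\end{equation}

\head{Proof of (a).} The first inequality follows from Lemma C.1. For the second, the difficulty is that no $\Theta_A$ has a gap. Part of the loss could therefore escape to frequencies that grow with $N$. We exclude this by comparing two energy identities. The use of lower semicontinuity follows the scheme of \cite{SS}.

Take any widths $N_n\to\infty$ and any initializations in the events of Lemma 2.1. Mark the corresponding trajectories by the index $n$, and put $M_n(\tau)=\int_0^\tau\mu_n$.

\smallskip\noindent{\it Step 1: weak limits.} For $\phi\in C_c^\infty(\Omega)$, the functions $\ip\phi{q_n(\tau)}$ are uniformly Lipschitz, by (\ref{red}) and Theorem 2.2(ii). So along a subsequence, $q_n(\tau)\rightharpoonup q(\tau)$ in $X$ for every $\tau\le T$. By Helly's theorem we may also assume that $\Lo_n(\tau)\to E(\tau)$ for every $\tau\le T$, with $E$ nonincreasing. By (H2),
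\[
r_n\rightharpoonup r:=\F[q]-f,\qquad \mu_n\rightharpoonup\mu:=\F'[q]^*r,\qquad M_n\rightharpoonup M:=\int_0^\tau\mu .
\]
In particular $\|r\|_Y^2\le2E$.

\smallskip\noindent{\it Step 2: dissipation.} By (\ref{red}), Fatou's lemma and Lemma C.2, we have $\mu(\tau)\in H^{-\gamma}_{\Ob}$ for almost every $\tau$, and
\begin{equation}\label{diss}
E(\tau_1)-E(\tau_2)\ge\int_{\tau_1}^{\tau_2}Q(\mu)\,d\tau\qquad(\tau_1\le\tau_2).
\end{equation}
By Theorem 2.2(iii), $\mu\in L^2(0,T;H^{-\gamma}_{\Ob})$. Testing (\ref{red}) against $C_c^\infty(\Omega)$ gives $q=-\Theta M$ in $\Omega$.

The inclusion $X\subset H^\gamma(\Omega)$ is continuous by the closed graph theorem, and smooth functions are dense in $X$. So $\mu(\tau)$ acts on $X$ in the same way as an element of $X^*$ and as an element of $H^\gamma(\Omega)^*$. Hence
\begin{equation}\label{id}
\int_0^T\ip\mu q\,d\tau=-\int_0^T\ip{\dot M}{\Theta M}\,d\tau=-\tfrac12Q(M(T)).
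\end{equation}

\smallskip\noindent{\it Step 3: no loss escapes.} By (\ref{red}), Lemma C.2 and (\ref{id}),
\[
\limsup_n\int_0^T\ip{\mu_n}{q_n}\,d\tau=-\tfrac12\liminf_nQ_{A_n}(M_n(T))\le\int_0^T\ip\mu q\,d\tau .
\]
On the other hand, $Pq_n=r_n+f-G(q_n)$. So for each $\tau$, (H2) gives
\[
\ip{\mu_n}{q_n}=\|r_n\|_Y^2+\big(r_n,\ f-G(q_n)+G'(q_n)q_n\big)_Y\ \longrightarrow\ 2E-\|r\|_Y^2+\ip\mu q .
\]
Dominated convergence yields $\int_0^T(2E-\|r\|_Y^2)\,d\tau\le0$. Therefore $2E=\|r\|_Y^2$ almost everywhere.

\smallskip\noindent{\it Step 4: the gap.} By Lemma C.1 and Theorem 2.2(iii), for almost every $\tau$,
\begin{equation}\label{PL}
\|r\|_Y^2=\ip\mu{\F'[q]^{-1}r}\le C\|\mu\|_{H^{-\gamma}}\|\F'[q]^{-1}r\|_X\le C'Q(\mu)^{1/2}\|r\|_Y .
\end{equation}
So $Q(\mu)\ge\lambda E$, where $\lambda>0$ depends on $R$ but not on $f$ or $T$. By (\ref{diss}) and monotonicity, $(1+\lambda(\tau_2-\tau_1))E(\tau_2)\le E(\tau_1)$. Iterating over fine partitions gives $E(\tau)\le e^{-\lambda\tau}\Lo(0)$.

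The $\Lo_n$ are monotone and the exponential is continuous. Hence $\Lo_n\le e^{-\lambda\tau}\Lo(0)+\varepsilon/2$ on all of $[0,T]$ for large $n$ in the subsequence. The original sequence was arbitrary, so this bound holds on the whole event of Lemma 2.1 for large $N$. Choose $T$ with $e^{-\lambda T}\Lo(0)\le\varepsilon/2$. Monotonicity then covers $\tau>T$. \qed

\head{Proof of (b).} Give $X$ the equivalent norm $\|\F'[0]u\|_Y$, and let $\delta>0$. We first find $\phi\in C_c^\infty(\Omega)$ with $\|\phi\|_{X^*}=1$ and $Q_A(\phi)\le\delta^2$ for all $N$.

If $s=1/2$, then $A=1$, and $\Theta_1:X^*\to X$ is compact because its kernel is smooth. We take $\phi$ far along a sequence of test functions that is orthonormal in $X^*$. If $X\not\subset H^\gamma(\Omega)$, no inequality $\|\phi\|_{X^*}\le C\|\phi\|_{H^{-\gamma}}$ holds on $C_c^\infty(\Omega)$. Otherwise the Hahn--Banach theorem would extend each $u\in X$ to an element of $H^\gamma(\R^d)$. The second bound in (\ref{speed}) then supplies $\phi$.

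Choose $v\in C^\infty(\Ob)$ with $\|v\|_X=1$ and $\ip\phi v\ge1-\delta$. Let $f=\F[\varrho v]$ with $\varrho>0$ small. Then $\|f\|_Y=\varrho+o(\varrho)$, and $\|q(T)\|_X\le C\varrho$ by Lemma C.1. So, with the $o(\varrho)$ terms uniform in $N$, (\ref{speed}) gives
\[
\|r(T)\|_Y=\|\varrho v-q(T)\|_X+o(\varrho)\ge\ip\phi{\varrho v-q(T)}+o(\varrho)\ge\varrho\,(1-\delta-\delta\sqrt T)+o(\varrho)+o_{N\to\infty}(1).
\]
Choose $\delta$ small, then $\varrho$ small, and let $N\to\infty$. \qed

\section*{Appendix D. Proof of Theorem 2.4}

Put $\mathcal E(u)=\frac12\|\F[u]-f\|_Y^2$ and $\mu(u)=\mathcal E'(u)\in X^*=H^{-\gamma}_{\Ob}$. The map $\mu$ is Lipschitz on bounded sets. Consider
\[
u_0=0,\qquad u_{j+1}=u_j-\eta\,\Theta\mu(u_j).
\]
By Theorem 2.2, $\|\Theta\mu\|_X^2\le CQ(\mu)$. Suppose that $\mathcal E(u_j)\le\mathcal E(0)$ and that $\eta$ is small in terms of $R$. Taylor's formula and (\ref{PL}) give
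\[
\mathcal E(u_{j+1})\le\mathcal E(u_j)-(\eta-C\eta^2)\,Q(\mu(u_j))\le(1-\lambda\eta/2)\,\mathcal E(u_j).
\]
So $\mathcal E(u_n)\le\kappa^n\mathcal E(0)$ with $\kappa=1-\lambda\eta/2$.

Let $q_j=q(\cdot,\theta_j)$, and work on the event of Lemma 2.1 with $\rho=1$. We show by induction that $|\theta_j-\theta_0|\to0$ and $q_j\to u_j$ in $X$ as $N\to\infty$. Assume this for $j$. The operators $\Theta_A:X^*\to X$ are uniformly bounded, so
\[
|\theta_{j+1}-\theta_j|^2=\eta^2A^{-2}\big(Q_A(\mu(q_j))+o(1)\big)=O(A^{-2}).
\]
Let $\theta(t)$, $0\le t\le1$, be the segment from $\theta_j$ to $\theta_{j+1}$. Then
\[
q_{j+1}-q_j=-\eta\int_0^1K_N^{\theta(t),\theta_j}\mu(q_j)\,dt=-\eta\,\Theta_A\mu(q_j)+o(1)\ \longrightarrow\ -\eta\,\Theta\mu(u_j)
\]
in $X$, by the strong convergence in Theorem 2.2(ii). This completes the induction, and $\Lo(\theta_n)\to\mathcal E(u_n)$. \qed

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
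\bibitem{RPK} M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019) 686--707.
\bibitem{DGM} J. Sirignano, K. Spiliopoulos, DGM: A deep learning algorithm for solving partial differential equations, J. Comput. Phys. 375 (2018) 1339--1364.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS 2018.
\bibitem{WYP} S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: A neural tangent kernel perspective, arXiv:2007.14527.
\bibitem{BBC} A. Bonfanti, G. Bruno, C. Cipriani, The challenges of the nonlinear regime for physics-informed neural networks, arXiv:2402.03864.
\bibitem{ZY} Z. Zhou, Z. Yan, Is the neural tangent kernel of PINNs deep learning general partial differential equations always convergent?, arXiv:2412.06158.
\bibitem{Lyu} Z. Lyu, Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints, arXiv:2610.04357.
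\bibitem{JSC} D. Jiang, J. Sirignano, S. N. Cohen, Global convergence of deep Galerkin and PINNs methods for solving partial differential equations, arXiv:2305.06000.
\bibitem{SSC} J. Sirignano, K. Spiliopoulos, S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.
\bibitem{RSS} K. Riedl, J. Sirignano, K. Spiliopoulos, Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit, arXiv:2611.34452.
\bibitem{EMG} L. Eilers, R.-M. Memmesheimer, S. Goedeke, A generalized neural tangent kernel for surrogate gradient learning, arXiv:2405.15539.
\bibitem{VY} M. Velikanov, D. Yarotsky, Universal scaling laws in the gradient descent training of neural networks, arXiv:2105.00507.
\bibitem{DR} T. De Ryck, F. Bonnet, S. Mishra, E. de B\'ezenac, An operator preconditioning perspective on training in physics-informed machine learning, arXiv:2310.05801.
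\bibitem{WWP} S. Wang, H. Wang, P. Perdikaris, On the eigenvector bias of Fourier feature networks, Comput. Methods Appl. Mech. Engrg. 384 (2021) 113938.
\bibitem{HLZZ} R. Y. He, Y. Liang, H. Zhao, Y. Zhong, From frequency bias to spectral balance: Operator-aware preconditioners for PINNs, arXiv:2603.00904.
\bibitem{COB} L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, NeurIPS 2019.
\bibitem{McL} W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge Univ. Press, 2000.
\bibitem{Ros} L. Rosier, Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var. 2 (1997) 33--55.
\bibitem{GG} O. Glass, S. Guerrero, Some exact controllability results for the linear KdV equation and uniform controllability in the zero-dispersion limit, Asymptot. Anal. 60 (2008) 61--100.
\bibitem{LM} J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications I, Springer, 1972.
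\bibitem{CMM} Z. Cai, T. A. Manteuffel, S. F. McCormick, First-order system least squares for second-order partial differential equations: Part II, SIAM J. Numer. Anal. 34 (1997) 425--454.
\bibitem{ABDG} C. Amrouche, C. Bernardi, M. Dauge, V. Girault, Vector potentials in three-dimensional non-smooth domains, Math. Methods Appl. Sci. 21 (1998) 823--864.
\bibitem{Aro} S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang, On exact computation with an infinitely wide neural net, NeurIPS 2019.
\bibitem{LZB} C. Liu, L. Zhu, M. Belkin, On the linearity of large non-linear models: When and why the tangent kernel is constant, NeurIPS 2020.
\bibitem{Tay} M. E. Taylor, Pseudodifferential Operators, Princeton Univ. Press, 1981.
\bibitem{AP} A. Ambrosetti, G. Prodi, A Primer of Nonlinear Analysis, Cambridge Univ. Press, 1993.
\bibitem{SS} E. Sandier, S. Serfaty, Gamma-convergence of gradient flows with applications to Ginzburg--Landau, Comm. Pure Appl. Math. 57 (2004) 1627--1672.
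\end{thebibliography}

\end{document}
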